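# The Computational Limits of Policy Maximization Under Network Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm on a network must repeatedly find the best treatment vector for a given parameter value. Gleich, Laber and Volfovsky showed that additive and symmetric interference makes the parameter cheap to learn, and they left the maximization to a solver. We determine what polynomial-time agents can achieve on worst-case networks, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

Consider their shared-parameter model with their Gaussian prior, $n$ nodes, maximum degree $d$, and a horizon $T$ polynomial in $n$. The best Bayesian regret of a polynomial-time policy is $(1+o(1))\,nT\sqrt{2\log d}$, where $n\to\infty$ and then $d\to\infty$. Treating nobody attains this value, and revealing the parameter does not improve it.

For known nonnegative rewards that may differ across nodes, with $L$ treatment levels, we give an algorithm with approximation ratio $14(L+1)d$ under any budget. This ratio is optimal up to factors polylogarithmic in $d$ for all $L\le d$, and up to a constant for each fixed $L\ge2$. Without symmetry, the optimal ratio for the unbudgeted problem is $d^2$ up to logarithms.

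## 1 INTRODUCTION

A platform that distributes coupons, or an agency that distributes vaccines, has two tasks when effects spill over between neighbors. It must learn how outcomes respond to treatment, and it must turn that knowledge into an allocation. Without interference the second task amounts to sorting. With interference, one treatment decision changes the outcomes of a whole neighborhood.

Gleich et al. (2025) address the first task. Under symmetric and additive neighborhood interference (SANIA), they write rewards as a linear function of a $D$-dimensional parameter. They give a Thompson sampling algorithm with a regret bound of order $D\sqrt{nT}\log(nT)$. Line 5 of that algorithm maximizes total reward exactly over all feasible treatment vectors, and they identify this line as the main computational bottleneck.

One could hope to remove the bottleneck. SANIA objectives are highly structured, a regret guarantee needs only approximate maximizers, and a Bayesian guarantee needs them only for typical parameters. We show that, on worst-case networks, these three advantages together are not enough.

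We prove three results. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and a sufficiently large constant degree bound $d$.

First, we find the worst-case Bayesian regret of polynomial-time policies over polynomial horizons in the shared-parameter Gaussian model, including its leading constant. It is asymptotic to $nT\sqrt{2\log d}$, which is also the worst-case regret of never treating anyone.

Second, for known nonnegative SANIA rewards that may differ across nodes, with $L\le d$ levels, we show that the optimal approximation ratio is $Ld$ up to logarithms. The algorithm respects any budget.

Third, we show that the known ratio $d^2+1$ is optimal up to logarithms when symmetry is dropped. For binary treatments, symmetry therefore reduces the attainable ratio to roughly its square root.

## 2 BACKGROUND

**Bandits with interference.** Agarwal et al. (2024) and Jamshidi et al. (2025) bound regret under general neighborhood interference, using exact maximization. Gleich et al. (2026) study unknown networks. Wang et al. (2026) give efficient algorithms when rewards are linear in the treatment vector. Takemura et al. (2021) allow approximate maximization in linear semi-bandits, but take the approximation oracle as given.

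The closest work is Shahverdikondori et al. (2026), who study the maximization step for arbitrary neighborhood rewards. They prove NP-hardness and $n^{1-\varepsilon}$-inapproximability when degrees are unrestricted. They also give a $(d^2+1)$-approximation for nonnegative rewards without a budget. They ask what is possible for the structured reward families of the interference literature. Theorems 2 and 3 answer this question for SANIA, up to logarithms.

**Hardness of approximation.** We start from the hardness of Label Cover and the theorems of Håstad (2001) and Chan (2016). Our Lemma 1 is a variant of known results on real linear equations (Arora et al., 1997; Feldman et al., 2009; Guruswami and Raghavendra, 2009). We reduce degrees by random sampling, following Trevisan (2001), Lee and Manurangsi (2023), and Lee et al. (2024). The link nodes in Theorems 3 and 4 adapt Trevisan's sparsification of the conflict graph of Feige et al. (1996).

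Håstad (2009) studies random predicates, and Austrin and Håstad (2013) study hardness against arbitrary objectives. In those works the hard instances are built for a given predicate. In Theorem 1, one network is fixed before the objective is drawn, and all nodes use the same function of an unsigned count.

## 3 MODEL SETUP

A network $\mathbf A$ is a simple undirected graph on $n$ nodes. Node $i$ has neighborhood $\mathcal N_i$ and degree $d_i\le d$. An allocation $\mathbf Z\in\{0,\dots,L\}^n$ is feasible for budget $B$ if it has at most $B$ nonzero entries. Node $i$ has mean reward $r_i(\mathbf Z)$. We write
$$W(\mathbf Z)=\sum_i r_i(\mathbf Z),\qquad \mathrm{OPT}=\max_{\mathbf Z\text{ feasible}}W(\mathbf Z).$$

### 3.1 Interference Assumptions

We use the SANIA assumptions of Sussman and Airoldi (2017), in the form adopted by Gleich et al. (2025).

**Assumption 1 (neighborhood interference).** $r_i$ depends only on $(Z_i,\mathbf Z_{\mathcal N_i})$.

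**Assumption 2 (additivity).** $r_i(Z_i,\mathbf Z_{\mathcal N_i})=r_i(Z_i,\mathbf 0)+r_i(0,\mathbf Z_{\mathcal N_i})$.

**Assumption 3 (symmetry).** Permuting the entries of $\mathbf Z_{\mathcal N_i}$ leaves $r_i$ unchanged.

The *exposure* $\mathbf k_i(\mathbf Z)\in\mathbb Z_{\ge0}^L$ counts the neighbors of $i$ at each nonzero level. The three assumptions say exactly that
$$r_i(\mathbf Z)=\mu_i(Z_i)+\gamma_i(\mathbf k_i(\mathbf Z)),\qquad \mu_i(0)=\gamma_i(\mathbf 0)=0.\tag{1}$$

### 3.2 Reward Function Specification

**Shared parameters.** Here $L=1$ and $r_i=\mu Z_i+\gamma_{k_i}$, with $\gamma_0=0$. The parameter $\boldsymbol\theta=(\mu,\gamma_1,\dots,\gamma_d)$ has dimension $D=d+1$ and prior $\mathrm N(\mathbf 0,\mathbf I_D)$. This is the prior of Gleich et al. with $\lambda=1$. Other values of $\lambda$ multiply the bounds in Theorem 1 by $\lambda^{-1/2}$.

**Nonnegative rewards.** Here $\mu_i$ and $\gamma_i$ in (1) are nonnegative and are given as tables of rational numbers. They may differ across nodes. An instance is *grouped* if the number of distinct reward functions is bounded in terms of $d$ and $L$.

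### 3.3 Regret and Efficiency

In round $t$ the agent chooses a feasible $\mathbf Z_t$ and observes each node's reward with independent $\mathrm N(0,1)$ noise. Its Bayesian regret is
$$\mathrm{BayesRegret}(n,T)=\sum_{t=1}^T\mathbb E\big[\mathrm{OPT}_{\boldsymbol\theta}-W_{\boldsymbol\theta}(\mathbf Z_t)\big].$$
The network may change between rounds, but our lower bound uses a single observed network throughout.

A randomized policy is *efficient* if it runs in time polynomial in $n$ and $T$, reading real inputs digit by digit. The polynomial may depend arbitrarily on $d$ and $L$. A *polynomial horizon* is a positive integer $T(n)$ that is polynomially bounded and computable in time polynomial in $n$. An *$\alpha$-approximation* is a randomized polynomial-time algorithm whose output is feasible and satisfies $\mathbb E\,W(\mathbf Z)\ge\mathrm{OPT}/\alpha$.

## 4 EFFICIENT POLICIES UNDER NETWORK INTERFERENCE

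All proofs are in the Supplement.

### 4.1 Regret Analysis

**Theorem 1.** *Consider the shared-parameter model with prior $\mathrm N(\mathbf 0,\mathbf I_D)$.*

*(i) On all networks of maximum degree at most $d$, and under any budget, the policy $\mathbf Z_t=\mathbf 0$ satisfies*
$$\mathrm{BayesRegret}(n,T)\le nT\big(\sqrt{2\log(d+1)}+1\big).$$

*(ii) Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For each $\varepsilon\in(0,1)$ there is $d_0$ such that the following holds for $d\ge d_0$. Fix an efficient policy, a polynomial horizon, and a budget $B=\lfloor\beta n\rfloor$ with rational $\beta\in[\varepsilon,1]$. There are infinitely many bipartite networks of maximum degree at most $d$ on which*
$$\mathrm{BayesRegret}(n,T)\ge(1-\varepsilon)\,nT\sqrt{2\log d}.$$
*This holds even if the policy is told $\boldsymbol\theta$.*

An exact maximizer that is told $\boldsymbol\theta$ has zero regret, so the loss in (ii) is entirely computational. Part (ii) also holds for the prior conditioned on $\|\boldsymbol\theta\|_2\le2\sqrt D$, so a bounded parameter set does not help. For small $\varepsilon$ it covers the budget $n/5$ used in the experiments of Gleich et al.

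The difficulty in the proof is that the network cannot depend on which exposure will turn out to be best. We encode a system of linear equations so that one solution yields $d^{1-o(1)}$ different allocations. Each places almost all nodes at a single exposure, and these exposures are distinct. The best of them earns about $\sqrt{2\log d}$ per node.

If the system is far from solvable, every allocation either spreads the exposures out or confines nearly all of them to a fixed set of polylogarithmic size. Both options earn only a small fraction of $\sqrt{2\log d}$. A policy with low regret would distinguish the two cases.

### 4.2 Approximation Algorithm

Nonnegative rewards allow a multiplicative guarantee. The coloring algorithm of Shahverdikondori et al. serves nodes with disjoint neighborhoods, which may be only a $1/d^2$ fraction of all nodes. Under symmetry the neighborhoods can overlap. We give all shared neighbors one common level and use each node's remaining neighbors to correct its counts.

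Write $|\mathbf h|$ for the sum of the entries of an exposure $\mathbf h$.

**Algorithm 1: Allocation with a common background level**

1. Let $\mathbf Z^{(1)}$ maximize $\sum_i\mu_i(Z_i)$ within the budget.
2. Choose target exposures $\mathbf h_i$ that maximize $\sum_i\gamma_i(\mathbf h_i)$ subject to $|\mathbf h_i|\le\min\{d_i,B\}$ and $\sum_i|\mathbf h_i|\le dB$. Put $h_{i,0}=d_i-|\mathbf h_i|$.
3. Take the node $i$ with the largest $\gamma_i(\mathbf h_i)$. Let $\mathbf Z^{(2)}$ give it exposure $\mathbf h_i$ and treat nobody outside $\mathcal N_i$.
4. Draw $a$ uniformly from $\{0,\dots,L\}$. Independently *select* each $i$ with $0<|\mathbf h_i|\le B/2$, with probability $h_{i,a}/(6d\,d_i)$.
5. Call a node *contested* if it has at least two selected neighbors. A selected node $i$ is *served* if at most $h_{i,a}$ of its neighbors are contested.
6. Form $\mathbf Z^{(3)}$ by giving level $a$ to the contested neighbors of served nodes. Assign the other neighbors of each served node $i$ so that its exposure is $\mathbf h_i$, and give all remaining nodes level $0$. If the budget is exceeded, reset $\mathbf Z^{(3)}=\mathbf 0$.
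7. Return the best of the three allocations.

**Theorem 2.** *Suppose Assumptions 1–3 hold and the rewards are known and nonnegative. For all $d,L\ge1$ and every budget, Algorithm 1 is a $14(L+1)d$-approximation. Its running time is polynomial in the size of the network and reward tables.*

### 4.3 Lower Bounds on Approximation

**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an absolute constant $c>0$ such that, for all sufficiently large $d$, nonnegative SANIA rewards admit no $\alpha$-approximation with*

- *(a) $\alpha=c\,d\log\log d/\log d$, for any $L\ge1$;*
- *(b) $\alpha=c\,d$, for any $L\ge2$;*
- *(c) $\alpha=c\,Ld/\log^5d$, for any $1\le L\le d$.*

*This holds for grouped instances on bipartite networks with $\{0,1\}$ rewards, no direct effects, and $B=n$.*

**Theorem 4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an absolute constant $c>0$ such that, for all sufficiently large $d$, rewards satisfying only Assumptions 1 and 2 admit no $(c\,d^2/\log^4d)$-approximation. This holds with $L=1$, $\{0,1\}$ rewards, and $B=n$.*

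**Comparison to previous approaches**

- **Thompson sampling.** Theorem 1 does not contradict regret bounds that assume exact maximization. It shows that every polynomial-time replacement for Line 5 has linear regret on some networks.
- **Earlier hardness results.** The inapproximability results of Shahverdikondori et al. use unrestricted degrees and specially designed rewards. Theorem 1 uses bounded degrees and one shared reward function drawn from the prior.
- **Earlier approximation results.** For fixed $L$, Theorem 2 lowers the ratio from $d^2+1$ to $O(d)$ under SANIA and allows a budget. Theorem 4 shows that this improvement requires symmetry.

## 5 CONCLUSION

Parameter sharing makes interference easy to learn, but on worst-case networks it does not make a good allocation easy to find. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we have determined the resulting regret under the Gaussian prior to leading order, and the approximation ratio for nonnegative SANIA rewards up to logarithms.

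Our hard networks are specially constructed and require a large degree bound. The results do not cover the block-model and latent-space networks simulated by Gleich et al. For binary treatments, Theorems 2 and 3 leave a gap of order $\log d/\log\log d$. We also do not determine the best ratio when all nodes share one nonnegative reward function.

---

# Supplementary Materials

## A Tools

We use two published hardness results. Each is a polynomial-time reduction from SAT, and we call its two outcomes the Yes and No cases.

**Label Cover** (Arora et al., 1998; Feige, 1998; Raz, 1998). For each $\zeta>0$ there are $R$ and $\Delta$ for which the following problem is NP-hard. The input is a biregular bipartite graph with sides $U_1,U_2$ and degrees between $1$ and $\Delta$, with a map $\pi_e:[R]\to[R]$ on each edge. A labeling satisfies $e=(u,w)$ if $\pi_e$ maps the label of $u$ to that of $w$. In the Yes case some labeling satisfies all edges. In the No case every labeling satisfies at most a $\zeta$ fraction.

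**Subgroup constraints** (Chan, 2016). Let $G$ be a finite abelian group and $K\ge3$. Let $H$ be a proper subgroup of $G^K$ whose uniform distribution has uniform, pairwise independent coordinates. The input is a list of constraints $(x_{v_1}-b_1,\dots,x_{v_K}-b_K)\in H$, where $v_j$ belongs to the $j$th of $K$ disjoint variable sets. For each sufficiently small $\zeta>0$, it is NP-hard to distinguish a satisfiable fraction of at least $1-\zeta$ from one of at most $|H|/|G|^K+\zeta$.

We also use five probabilistic facts.

**(F1)** A sum $X$ of independent indicators satisfies $\mathbb P(X\ge x)\le(e\,\mathbb EX/x)^x$ for $x>0$.

**(F2)** The maximum of $m$ centered Gaussians with variances at most $v$ has mean at most $\sqrt{2v\log m}$. For independent standard Gaussians the mean is $(1-o(1))\sqrt{2\log m}$.

**(F3)** A sum of independent indicators with variance $\sigma^2>0$ takes each value with probability at most $1/\sigma$. Indeed, its characteristic function has modulus at most $e^{-2\sigma^2\xi^2/\pi^2}$ on $[-\pi,\pi]$, and Fourier inversion gives the bound.

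**(F4)** A uniformly random subset of a list of $m$ nonzero reals has any given sum with probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}\le(m+1)^{-1/2}$ (Erdős, 1945).

Our hard networks are bipartite, with sides called *senders* and *receivers*.

**(F5)** Suppose receivers choose their neighborhoods independently and each sender has expected degree at most $d/10$. Condition on one receiver's neighborhood, of size at most $d$. The probability that it contains a sender of degree above $d$ is at most $d2^{-d}$. This follows by applying (F1) to the other receivers and taking a union bound.

Throughout, $d$ is sufficiently large. Asymptotic notation refers to $d\to\infty$, uniformly in the input instance.

## B Missing Proofs

### B.1 Proof of Theorem 1

For part (i), note that $W_{\boldsymbol\theta}(\mathbf 0)=0$ and $\mathrm{OPT}_{\boldsymbol\theta}\le n(|\mu|+\max_{0\le k\le d}\gamma_k)$. The bound follows from (F2).

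Part (ii) uses the following lemma. Write $x(S)=\sum_{v\in S}x_v$.

**Lemma 1.** *For each $\delta\in(0,1/2)$ there is an integer $q$ for which the following problem is NP-hard. The input is a set $V$ and a list of pairs $(S,b)$ with $S\subseteq V$, $|S|\le q$ and $b\in\{0,\dots,q\}$. A uniformly random pair satisfies $\mathbb P(v\in S)\le q/|V|$ for every $v$. The task is to distinguish:*

- *Yes: some $x\in\{0,1\}^V$ has $\mathbb P(x(S)=b)\ge1-\delta$.*
- *No: all $x\in\mathbb R^V$ and $a\in\mathbb R$ have $\mathbb P(x(S)-b=a)\le\delta$.*

*Proof.* Let $M=\lceil4/\delta^3\rceil$ and take a Label Cover instance with $\zeta=1/(2M)$. Introduce a variable $x_{u,c}$ for each vertex $u$ and label $c$. To draw a *basic equation*, choose a uniform edge $e=(u,w)$ and a uniform label $a$. Then output one of
$$\sum_c x_{w,c}=1,\qquad \sum_{c:\pi_e(c)=a}x_{u,c}+\sum_{c\ne a}x_{w,c}=1,\qquad x_{u,a}=0,$$
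with probabilities proportional to $M$, $M$ and $1$. Put $\eta=1/(R(2M+1))$. In the Yes case, the indicator vector of a satisfying labeling violates a basic equation with probability $\eta$.

In the No case, fix a real vector $x$. Call $e=(u,w)$ *good* if all its equations of the first two kinds hold and $x_{u,\cdot}$ has at most $M$ nonzero entries. On a good edge, $x_{w,\cdot}\ne0$ and $x_{w,a}=\sum_{c:\pi_e(c)=a}x_{u,c}$ for all $a$.

Label each $w\in U_2$ by its first nonzero coordinate, and each $u\in U_1$ by a uniformly random nonzero coordinate. Vertices with none receive any label. Each good edge is satisfied with probability at least $1/M$, so at most half the edges are good. Given any other edge, the basic equation fails with probability at least $M\eta$. Hence $x$ violates a basic equation with probability at least $M\eta/2$.

Let $V$ consist of $h=\lfloor\delta/\eta\rfloor\ge\delta/(2\eta)$ disjoint copies of the variables. Draw one basic equation independently in each copy, keep each with probability $1/2$, and add those kept. The result has the form $x(S)=b$ and is uniform on a list of polynomial length. Each variable occurs with probability at most $1/\min\{|U_1|,|U_2|\}$, so $q=hR(1+\Delta)$ meets all the size conditions.

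In the Yes case the summed equation fails with probability at most $h\eta\le\delta$. In the No case, the number $X$ of violated basic equations among the $h$ drawn is a sum of independent indicators, with $\mathbb EX\ge hM\eta/2\ge\delta^{-2}$. Therefore
$$\mathbb E\frac1{X+1}=\int_0^1\mathbb E\,y^X\,dy\le\int_0^1e^{-(1-y)\mathbb EX}\,dy\le\delta^2 .$$
Apply (F4) to the nonzero residuals, and then Jensen's inequality. This gives $\mathbb P(x(S)-b=a)\le\mathbb E(X+1)^{-1/2}\le\delta$. ∎

#### Step 1: Hard Instance Construction

Fix $\delta$ such that $1/\delta$ is an integer and $13\sqrt\delta\le\varepsilon/4$. Take $q$ and an instance from Lemma 1. Both $\delta$ and $q$ are independent of $d$. Taking disjoint copies of the instance preserves its properties, so we may assume that $|V|$ exceeds $d^4$ and any other given constant.

Let $s$ be the largest integer with $s^52^s\le d$. Then $\log d=(1+o(1))s\log2$, and $s\ge q$ for large $d$. Set
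$$u_j=s2^j\quad(1\le j\le s),\qquad m=2^s|V|.$$

The senders consist of a *block* $X_v$ of $s$ nodes for each $v\in V$, and $s$ *pools* $P_1,\dots,P_s$ of $\lceil m/s^2\rceil$ nodes each. Their total number is $N\le3m/s$.

There are $m$ receivers, so $n=m+N$. Each receiver independently draws a pair $(S,b)$. It is joined to every node of $X_v$ for $v\in S$. For each $j$, it is also joined to $u_j-b$ independent uniform draws from $P_j$.

Each receiver has degree at most $qs+s2^{s+1}\le d$. Each sender has expected degree at most $\max\{q2^s,s^32^s\}\le d/10$. Delete all edges of any receiver that draws a sender twice or is adjacent to a sender of degree above $d$. The resulting network is simple and has maximum degree at most $d$.

By (F5), a given receiver loses its edges with probability at most $d^2s^2/m+d2^{-d}=o(1)$. With probability $1-o(1)$, at most $\delta m$ receivers do so.

For a treatment vector $z\in\{0,1\}^N$ on the senders, let $\nu_z$ be the law of a receiver's exposure before deletion, counting repeated draws. By Hoeffding's inequality, the $m$ exposures have empirical distribution within total variation $\delta$ of $\nu_z$ for all $z$ simultaneously, except with probability
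$$2^{N}2^{d+1}e^{-2\delta^2m}=o(1).$$

Fix a network for which both events hold. Put $\Gamma=\max_k|\gamma_k|$ and $\Lambda=\sqrt{2\log d}$, so that $\mathbb E\Gamma\le2\Lambda$. For every $\boldsymbol\theta$ and every allocation $\mathbf Z$ with sender part $z$,
$$\Big|\frac{W_{\boldsymbol\theta}(\mathbf Z)}n-\langle\nu_z,\gamma\rangle\Big|\le|\mu|+\Big(3\delta+\frac{2N}n\Big)\Gamma\le|\mu|+4\delta\Gamma.\tag{2}$$
Here sampling contributes $2\delta\Gamma$, deletion contributes $\delta\Gamma$, and the senders contribute $2N\Gamma/n$.

#### Step 2: The Yes Case

Let $x$ be the Boolean vector from Lemma 1. For a nonempty set $I\subseteq[s]$, treat all of $P_j$ for $j\in I$, treat $|I|x_v$ nodes of each block $X_v$, and treat nobody else. This is feasible because $N\le\varepsilon n$. A receiver's exposure before deletion is
$$|I|\,(x(S)-b)+\sum_{j\in I}u_j .$$
It equals $k_I=\sum_{j\in I}u_j$ with probability at least $1-\delta$. Hence $\langle\nu_z,\gamma\rangle\ge\gamma_{k_I}-2\delta\Gamma$.

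The $2^s-1$ numbers $k_I$ are distinct and lie in $[1,d]$. By (F2), $\mathbb E\max_I\gamma_{k_I}=(1-o(1))\Lambda$. Together with (2), this gives
$$\frac{\mathbb E\,\mathrm{OPT}_{\boldsymbol\theta}}n\ge(1-12\delta-o(1))\Lambda\ge\Big(1-\frac\varepsilon4\Big)\Lambda.\tag{3}$$

#### Step 3: The No Case

Fix $z$. Let $y_v$ be the number of treated nodes in $X_v$, and let $p_j$ be the treated fraction of $P_j$. Separate the first $u_j-q$ draws from each pool from the remaining $q-b$. Then $\nu_z$ is the law of $\Xi_p+Y$, where
$$\Xi_p=\sum_j\mathrm{Bin}(u_j-q,p_j),\qquad Y=y(S)+\sum_j\mathrm{Bin}(q-b,p_j)\in[0,2qs].$$
The variable $\Xi_p$ is independent of $(S,b,Y)$. Its variance is $\sigma_p^2=\sum_j(u_j-q)p_j(1-p_j)$.

We bound $\langle\nu_z,\gamma\rangle$ using three nonnegative random variables that do not depend on $z$.

**Widely spread exposures.** Define
$$G_1=\sup\Big\{\Big|\sum_k\mathbb P(\Xi_p=k)\gamma_{k+a}\Big| : a\in\{0,\dots,2qs\},\ p\in[0,1]^s,\ \sigma_p\ge s^2\Big\}.$$
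Partition $[0,1]^s$ into cubes of side $d^{-2}$. From each cube that contains a point with $\sigma_p\ge s^2$, choose one such point. Within a cube, the law of $\Xi_p$ changes by at most $\sum_ju_j/d^2\le1/d$ in total variation.

The chosen points and the shifts $a$ give $e^{O(s^2)}$ centered Gaussians. By (F3), each has variance at most $\sum_k\mathbb P(\Xi_p=k)^2\le s^{-2}$. Thus (F2) gives $\mathbb EG_1\le O(1)+2\mathbb E\Gamma/d=O(1)$.

**Exposures spread within a short interval.** Define
$$G_2=\delta\max_Q\sum_{k\in Q}\gamma_k,$$
where $Q$ ranges over subsets of $\{0,\dots,d\}$ with at most $1/\delta$ elements and diameter at most $2s^3$, including the empty set. There are at most $1+(d+1)(2s^3+1)^{1/\delta}=d^{1+o(1)}$ such sets. Each term $\delta\sum_{k\in Q}\gamma_k$ has variance at most $\delta$, so $\mathbb EG_2\le(\sqrt\delta+o(1))\Lambda$.

Suppose $\omega$ is a nonnegative vector with total mass at most $1$, entries at most $\delta$, and support in an interval of length $2s^3$. Then
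$$\langle\omega,\gamma\rangle\le G_2.\tag{4}$$
Indeed, the best such vector puts weight $\delta$ on the largest positive coordinates in the interval, using at most $1/\delta$ of them.

**Small exposures.** Define $G_3=\max_{k\le3s^2}|\gamma_k|$. Then $\mathbb EG_3=O(\sqrt{\log s})=o(\Lambda)$.

We claim that, uniformly in $z$,
$$\langle\nu_z,\gamma\rangle\le G_1+G_2+G_3+o(1)\Gamma.\tag{5}$$

*Case 1: $\sigma_p\ge s^2$.* Conditioning on $Y$ gives $\langle\nu_z,\gamma\rangle\le G_1$.

In the remaining cases $\sigma_p<s^2$. Chebyshev's inequality gives $|\Xi_p-\mathbb E\Xi_p|\le s^3/2$ with probability at least $1-4/s^2$. So all but $o(1)$ of the mass of $\nu_z$ lies in an interval of length $2s^3$.

*Case 2: $s^{1/4}\le\sigma_p<s^2$.* By (F3), every atom of $\nu_z$ is at most $s^{-1/4}\le\delta$. Inequality (4) gives (5).

*Case 3: $\sigma_p<s^{1/4}$.* Since $u_j-q\ge s$,
$$\sum_j\min\{p_j,1-p_j\}\le2\sigma_p^2/s\le2s^{-1/2}.$$
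Let $J$ be the number of pools with $p_j>1/2$. Except with probability $2qs^{-1/2}=o(1)$, every pool draw counted in $Y$ has the majority treatment of its pool. On this event, $Y=y(S)+J(q-b)$.

If $J\ge1$, this expression equals $J(x(S)-b)+Jq$ for the real vector $x=y/J$. By Lemma 1 it takes each value with probability at most $\delta$. Adding the independent variable $\Xi_p$ preserves that bound. After discarding mass $o(1)$ from $\nu_z$, we can apply (4), which gives (5).

If $J=0$, then $\mathbb E\Xi_p\le2\sigma_p^2\le2\sqrt s$. By Markov's inequality, $\Xi_p+Y\le s+2qs\le3s^2$ with probability $1-o(1)$. Hence $\langle\nu_z,\gamma\rangle\le G_3+o(1)\Gamma$.

This proves (5). Combining it with (2) yields
$$\frac{\mathbb E\,\mathrm{OPT}_{\boldsymbol\theta}}n\le(\sqrt\delta+8\delta+o(1))\Lambda\le\frac\varepsilon4\Lambda.\tag{6}$$

#### Step 4: Regret Analysis

Suppose an efficient policy has regret below $(1-\varepsilon)nT\Lambda$ on all but finitely many bipartite networks of maximum degree at most $d$. Construct the network of Step 1, large enough to avoid the exceptions. Draw $\boldsymbol\theta$ from the prior, simulate the policy, and compute
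$$\overline W=\frac1{nT}\sum_{t=1}^TW_{\boldsymbol\theta}(\mathbf Z_t).$$
The simulation may reveal $\boldsymbol\theta$ to the policy. In the Yes case, (3) gives $\mathbb E\overline W\ge3\varepsilon\Lambda/4$. In the No case, (6) gives $\mathbb E\overline W\le\varepsilon\Lambda/4$.

Since $|\overline W|\le|\mu|+\Gamma$, its second moment is $O(\Lambda^2)$. Averaging $O(\varepsilon^{-2})$ independent simulations therefore separates the two cases with probability at least $0.9$.

The policy reads only polynomially many digits of the parameters and rewards. These digits can be sampled in polynomial time within total variation $2^{-n}$, and $\overline W$ can be computed to the required accuracy. The test thus runs in polynomial time and places NP in BPP, a contradiction. ∎

**Bounded prior.** The event $\|\boldsymbol\theta\|_2\le2\sqrt D$ has probability $1-o(1)$. By Cauchy–Schwarz and the second-moment bound above, conditioning on it changes $\mathbb E\,\mathrm{OPT}_{\boldsymbol\theta}/n$ by $o(\Lambda)$. So (3) and (6) still hold, and Step 4 applies with rejection sampling.

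### B.2 Proof of Theorem 2

Assume $1\le B\le n$, since the case $B=0$ is trivial. Line 1 is solved by sorting. Line 2 is a multiple-choice knapsack problem with integer capacity $dB$, so dynamic programming solves it in polynomial time.

Line 6 is well defined. An uncontested neighbor of a served node is adjacent to no other served node. Also, the contested neighbors of a served node $i$ fit within its quota $h_{i,a}$.

Put $w_i=\gamma_i(\mathbf h_i)$. The exposures of an optimal allocation are feasible in Line 2, because each treated node has at most $d$ neighbors. Nonnegativity then gives
$$\mathrm{OPT}\le W(\mathbf Z^{(1)})+\sum_iw_i .$$
Fewer than $2d$ nodes have $|\mathbf h_i|>B/2$, so together they contribute at most $2d\,W(\mathbf Z^{(2)})$ to the sum. Nodes with $\mathbf h_i=\mathbf 0$ contribute nothing.

Let $Q$ be the set of remaining nodes. Put $\rho=1/(6d)$ and $\alpha_{j,a}=h_{j,a}/d_j$ for $j\in Q$, so that $\sum_{a=0}^L\alpha_{j,a}=1$. Fix $i\in Q$, and condition on the level $a$ and on $i$ being selected. Two events can prevent $i$ from receiving its target.

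*Node $i$ is not served.* Its expected number of contested neighbors is at most
$$c_a=\rho\sum_{v\in\mathcal N_i}\ \sum_{j\in(\mathcal N_v\cap Q)\setminus\{i\}}\alpha_{j,a},\qquad\text{where}\quad\sum_ac_a\le\rho\,d\,d_i .$$
By Markov's inequality, this event has probability at most $c_a/h_{i,a}$.

*The budget is exceeded.* Every treated node is a neighbor of a served node. So the number treated is at most the sum of $|\mathbf h_j|$ over selected nodes $j$. Node $i$ contributes at most $B/2$, and the others contribute at most $\rho dB$ in expectation. This event therefore has probability at most $2\rho d$.

It follows that $\mathbf Z^{(3)}$ gives $i$ its target with probability at least
$$\frac1{L+1}\sum_{a:h_{i,a}>0}\rho\,\alpha_{i,a}\Big(1-2\rho d-\frac{c_a}{h_{i,a}}\Big)\ge\frac{\rho(1-3\rho d)}{L+1}=\frac1{12(L+1)d}.$$
Hence $\sum_{i\in Q}w_i\le12(L+1)d\,\mathbb EW(\mathbf Z^{(3)})$. The returned allocation $\mathbf Z$ satisfies
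$$\mathrm{OPT}\le\big(1+2d+12(L+1)d\big)\mathbb EW(\mathbf Z)\le14(L+1)d\,\mathbb EW(\mathbf Z).\qquad∎$$

### B.3 Proof of Theorem 3

An $\alpha$-approximation returns a value of at least $\mathrm{OPT}/(2\alpha)$ with probability at least $1/(2\alpha)$, and it can be repeated. It therefore suffices to give randomized reductions whose Yes and No optima differ by a factor greater than $2\alpha$. In the rest of the Supplement, senders always have reward zero.

**Lemma 2.** *Let $G$ be a nontrivial finite abelian group, $\mathcal E\subseteq G$ a nonempty set, and $\kappa>0$. Suppose*
$$\Big(\frac{\kappa|G|}{d|\mathcal E|}\Big)^{\kappa}\ge2|G|^4.$$
*There is a randomized polynomial-time reduction from SAT to systems of $m$ equations $x_u+x_v+x_w=b$ over $G$. Each equation has three distinct variables, and each variable occurs at most $d$ times. With probability $1-o(1)$:*

- *Yes: some assignment satisfies at least $m/2$ equations.*
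- *No: under every assignment, at most $12\kappa m/d$ equations have residual $b-x_u-x_v-x_w$ in $\mathcal E$.*

*Proof.* Apply Chan's theorem with $K=3$, $H=\{g:g_1+g_2+g_3=0\}$ and $\zeta\le\min\{0.01,1/|G|\}$. This case goes back to Håstad (2001). In the No case, adding a constant to all variables of the first part shows that each residual value occurs in at most a $2/|G|$ fraction of equations.

Let $V$ be the variable set. By taking disjoint copies, assume $|V|\ge d$. Replace a variable that occurs in a fraction $\pi_v$ of the equations by $\lceil\pi_v|V|\rceil$ clones. There are at most $4|V|$ clones.

Sample $m_0=|V|\lfloor d/10\rfloor$ equations independently, choosing a uniform clone for each of their variables. Every clone has expected degree at most $d/10$. Discard the equations that contain a clone of degree above $d$. By (F5), with probability $1-o(1)$ the number remaining is $m\ge0.9m_0\ge|V|d/12$.

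In the Yes case, give each clone the value of its variable. With probability $1-o(1)$, at least $0.9m_0$ sampled equations hold. At least $0.8m_0\ge m/2$ of these remain.

In the No case, fix an assignment to the clones. Averaging over the choice of one clone per variable shows that a sampled equation has residual in $\mathcal E$ with probability at most $2|\mathcal E|/|G|$. By (F1), the probability that at least $\kappa|V|$ equations do so is at most
$$\Big(\frac{d|\mathcal E|}{\kappa|G|}\Big)^{\kappa|V|}\le(2|G|^4)^{-|V|}.$$
There are at most $|G|^{4|V|}$ assignments, and $\kappa|V|\le12\kappa m/d$. A union bound completes the proof. ∎

#### Parts (a) and (b)

Let $g=1$ in part (a) and $g=2$ in part (b). Put $q=\lfloor d/(3g)\rfloor$, $G=\mathbb Z_q^g$ and $\mathcal E=\{0\}$. The condition of Lemma 2 holds with the following choices.

- For $g=1$, take $\kappa=5\log d/\log\log d$. Then $(\kappa/4)^\kappa=d^{5-o(1)}\ge2d^4$.
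- For $g=2$, take $\kappa=9$. Then $(9d/49)^9\ge2d^8$.

Replace each variable by a block of $gq$ senders. Replace each equation by a receiver adjacent to its three blocks. All degrees are at most $d$. The receiver earns $1$ if its vector of counts at levels $1,\dots,g$ is nonzero and congruent to $b$ modulo $q$. Otherwise it earns $0$. These rewards have the form (1).

A block can represent any element of $G$ by counts in $\{1,\dots,q\}$. Conversely, any allocation defines an assignment through the block counts modulo $q$, and each rewarded receiver corresponds to a satisfied equation. Thus OPT equals the largest number of simultaneously satisfiable equations. The gap is at least $d/(24\kappa)$, which proves (a) and (b).

#### Part (c)

We group the treatment levels into colors and combine two obstacles. In the No case, linear equations allow only an $O(1/d)$ fraction of the receivers of each color to be rewarded. Shared neighbors then prevent many colors from being rewarded together.

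**Step 1: Two hard instances.** Put $s=\lceil2\log_2d\rceil$. If $L\le s$, part (c) follows from (a), so assume $L>s$. We derive two instances from the same SAT formula.

First apply Lemma 2 with $G=\mathbb Z_8^s$, $\mathcal E=\{0,1,2,3\}^s$ and $\kappa=25$. Its condition holds because $|G|/|\mathcal E|\ge d^2$ and $|G|^4\le2^{12}d^{24}$. We obtain $m$ equations. In the No case, at most $300m/d$ of them can have residual in $\mathcal E$.

Next choose $K=2^j-1$ with $3\log_2d+1\le K\le7\log_2d$. Apply Chan's theorem to the Hadamard code
$$H=\{(\langle y,\xi\rangle)_{\xi\in\mathbb F_2^j\setminus\{0\}}:y\in\mathbb F_2^j\},$$
with $\zeta\le2^{-K}$. Replace each constraint by its $K+1$ accepting conjunctions. This gives $M$ conjunctions, each on $K$ distinct Boolean variables. In the Yes case, some assignment satisfies at least $M/(2K)$ of them. In the No case, none satisfies more than $2^{1-K}M\le M/d^3$.

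Discard unused Boolean variables. Take disjoint copies of the linear system so that $m/d$ is an integer at least as large as the number of Boolean variables.

**Step 2: The network.** Set
$$w=\Big\lfloor\frac d{25s}\Big\rfloor,\qquad\ell=\lceil2401\log d\rceil,\qquad C=\Big\lfloor\min\Big\{\frac L{s+1},\frac w{K\ell}\Big\}\Big\rfloor.$$
Since $s<L\le d$, we have $1\le C\le d$ and $C=\Omega(L/\log^3d)$. For each *color* $a\in[C]$, reserve $s+1$ nonzero treatment levels, denoted $(a,0),\dots,(a,s)$.

Create a receiver $(\phi,a,e)$ for every conjunction $\phi$, color $a$ and equation $e$. There are $n_0=MCm$ receivers. Each pair $(\phi,a)$ has its own block of $8sw$ senders for every variable of the linear system. Join $(\phi,a,e)$ to the three blocks of $e$ that belong to $(\phi,a)$.

For a Boolean variable $v$, let $O_v^+$ and $O_v^-$ be the sets of receivers whose conjunction contains $v$ positively and negatively. Define
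$$\tau_v=\frac{|O_v^+|+|O_v^-|}{Cd}.$$
Each $\tau_v$ is an integer at least $m/d$, and $\sum_v\tau_v=Kn_0/(Cd)$.

For each $v$ and each ordered pair of colors $(a,a')$, create $\ell\tau_v$ further senders, called *links* of type $(v,a,a')$. Such a link may be joined to the members of $O_v^+$ of color $a$ and the members of $O_v^-$ of color $a'$. Include each of these edges independently with probability $1/(10\tau_v)$.

A link has expected degree $d/10$. A receiver has $KC\ell/10\le w/10$ links in expectation. Remove every receiver that has more than $w$ links or is adjacent to a link of degree above $d$. By (F1) and (F5), each is removed with probability at most $2^{-w}+d2^{-d}$. With probability $1-o(1)$, at most $n_0/(8K)$ are removed. All remaining degrees are at most $d$, since $24sw+w\le d$.

Let $b\in\{0,\dots,7\}^s$ be the right side of $e$. The receiver $(\phi,a,e)$ earns $1$ if both conditions below hold, and $0$ otherwise:

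1. Every neighbor has a level of color $a$.
2. For each $j\in[s]$, the number of neighbors at level $(a,j)$ is congruent to $wb_j$ modulo $8w$.

This reward has the form (1). It is determined by $a$, $b$ and the receiver's degree, so the instance is grouped.

**Step 3: A property of the links.** With probability at least $1-1/d$, the network before removal has the following property.

> **(P)** Let $F^+\subseteq O_v^+$ and $F^-\subseteq O_v^-$ each have $600\tau_v$ members, with at most $300\tau_v$ of any one color. Then some link is adjacent to a member of $F^+$ and a member of $F^-$ whose colors differ.

To prove this, fix $v$ and the two sets, and let $f_a^\pm$ be their color counts. We use $1-(1-p)^f\ge pf/(1+pf)$ with $p=1/(10\tau_v)$, for which $pf_a^\pm\le30$. A link of type $(v,a,a')$ meets both sets with probability at least $f_a^+f_{a'}^-/(310\tau_v)^2$. Moreover,
$$\sum_{a\ne a'}f_a^+f_{a'}^-\ge600\tau_v\cdot300\tau_v\ge(310\tau_v)^2.$$
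The links are independent, so (P) fails for these two sets with probability at most $e^{-\ell\tau_v}$.

The number of pairs of sets is at most $\binom{Cd\tau_v}{600\tau_v}^2\le d^{2400\tau_v}$. The total failure probability is therefore at most $\sum_vd^{-\tau_v}\le1/d$.

**Step 4: The Yes case.** Take good assignments for both instances. Give a link of type $(v,a,a')$ level $(a,0)$ if $v$ is true, and level $(a',0)$ otherwise. In a block of color $a$ whose variable has value $x\in\{0,\dots,7\}^s$, give $wx_j$ senders level $(a,j)$ for each $j\in[s]$. Give the other senders of the block level $(a,0)$.

Every remaining receiver whose conjunction and equation both hold is rewarded. Hence
$$\mathrm{OPT}\ge\frac{n_0}{4K}-\frac{n_0}{8K}=\frac{n_0}{8K}.$$

**Step 5: The No case.** Fix an allocation, and let $F$ be the set of rewarded receivers. Consider a block of color $a$ with $c_j$ senders at level $(a,j)$. Decode it as $(\lfloor c_j/w\rfloor\bmod8)_{j\in[s]}\in G$.

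For a receiver and a coordinate $j$, the three remainders and the contribution of the links sum to a number in $[0,4w)$. If the receiver is rewarded, this number is a multiple of $w$, and the decoded residual of its equation lies in $\mathcal E$. So each pair $(\phi,a)$ has at most $300m/d$ rewarded receivers. It follows that each of $F\cap O_v^+$ and $F\cap O_v^-$ has at most $300\tau_v$ members of any one color.

Rewarded receivers of different colors cannot share a neighbor. By (P), at least one of $F\cap O_v^+$ and $F\cap O_v^-$ has fewer than $600\tau_v$ members. Set $v$ to true if $F\cap O_v^+$ is the larger set, and to false otherwise.

Each member of $F$ either has a true conjunction or belongs to the smaller set for some $v$. Therefore
$$|F|\le\frac{n_0}{d^3}+600\sum_v\tau_v\le\frac{601Kn_0}{Cd}.\tag{7}$$
The gap is at least $Cd/(4808K^2)=\Omega(Ld/\log^5d)$. ∎

### B.4 Proof of Theorem 4

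Use the conjunctions and the numbers $K$ and $\ell$ from Section B.3. This construction has no colors or blocks. Put $C=\lfloor d/(K\ell)\rfloor=\Theta(d/\log^2d)$.

Create $m$ receivers for each conjunction, where $m/(Cd)$ is an integer at least as large as the number of Boolean variables. Let $n_0=Mm$, and define $O_v^\pm$ and $\tau_v$ as before. For each $v$, create $\ell C^2\tau_v$ links. Join each of them independently to each member of $O_v^+\cup O_v^-$ with probability $1/(10C\tau_v)$.

All expected degrees are at most $d/10$. Remove every receiver that has at least $d$ links or is adjacent to a link of degree above $d$. By (F1) and (F5), with probability $1-o(1)$ at most $n_0/(8K)$ are removed. Give each remaining receiver one new private neighbor. The maximum degree is at most $d$.

A receiver earns $1$ if its private neighbor is treated, all its links for positive literals are treated, and all its links for negative literals are untreated. Otherwise it earns $0$. This reward ignores the receiver's own treatment and vanishes when no neighbor is treated. Thus Assumptions 1 and 2 hold.

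In the Yes case, treat all private neighbors and all links of true variables. This rewards at least $n_0/(2K)-n_0/(8K)\ge n_0/(8K)$ receivers.

For the No case, fix sets $F^\pm\subseteq O_v^\pm$ of size $600\tau_v$. A link for $v$ meets both with probability at least $(60/(C+60))^2\ge C^{-2}$. So the probability that no link meets both is at most $e^{-\ell\tau_v}$. By the union bound in Step 3 of Section B.3, with probability at least $1-1/d$ every such pair of sets has a common link.

A rewarded member of $O_v^+$ and a rewarded member of $O_v^-$ cannot share a link for $v$. Hence one of the two sides has fewer than $600\tau_v$ rewarded members, and (7) follows as before. The gap is at least
$$\frac{Cd}{4808K^2}=\Omega\Big(\frac{d^2}{\log^4d}\Big).\qquad∎$$
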